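# A note on the sample complexity of convex multistage stochastic programs with a scalar state

Claude

*Autonomous unpublished manuscript*

**Abstract** The known upper and lower bounds for the sample complexity of the Sample Average Approximation method on $T$-stage problems contain the factors $(T-1)^{2(T-1)}$ and $(T-1)^{T-1}$, respectively. The lower bound comes from problems in which nothing is decided after the first stage. We ask whether the smaller factor can remain the true one when recourse is unrestricted. We prove that it does for the whole class of convex problems with a scalar state: a number of samples per stage that is linear in $T$ yields a near-optimal first-stage decision. This holds although, at such sample sizes, the error in the objective function can grow without bound with $T$. A second state variable, or the loss of convexity, forces the larger factor.

**Keywords** Stochastic programming · Sample average approximation · Sample complexity · Approximate subgradients

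## 1 Introduction

The object of this note is the $T$-stage stochastic program

$$\min_{x_1\in X_1}\{f(x_1):=F_1(x_1)+\mathcal Q_2(x_1)\}, \tag{1}$$

whose cost-to-go functions are given by $\mathcal Q_{T+1}\equiv0$ and, for $t=T,\dots,2$,

$$Q_t(x_{t-1},\xi_t)=\inf_{x_t\in X_t(x_{t-1},\xi_t)}\{F_t(x_t,\xi_t)+\mathcal Q_{t+1}(x_t)\},\qquad \mathcal Q_t(\cdot)=\mathbb E\,Q_t(\cdot,\xi_t). \tag{2}$$

The decision $x_t$ lies in $\mathbb R^{n_t}$ and the costs $F_t$ are continuous. The set $X_1$ is nonempty and closed, the multifunctions $X_t$ are measurable, and $\xi_2,\dots,\xi_T$ are independent random vectors.

The Sample Average Approximation (SAA) method replaces the law of each $\xi_t$ by the empirical law of $N_t$ draws. This produces a tree with $N_2\cdots N_T$ scenarios. The *sample complexity* is the number of scenarios needed for the first-stage SAA solutions to be $\epsilon$-optimal for (1) with high probability. The upper bound of Shapiro [10], extended in [8], contains the factor $(T-1)^{2(T-1)}$. Reaiche [9] proved a lower bound with the factor $(T-1)^{T-1}$.

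These factors reflect two ways of adding errors. The upper bound sums the worst errors of the stages, which gives a total of order $\sum_tN_t^{-1/2}$. The instances of [9] have the constraint $x_t=x_{t-1}$, so their stage errors are independent and centered, and the total is of order $(\sum_t1/N_t)^{1/2}$. Once later decisions are free, they chase the sampling errors, which are then no longer centered. It is therefore natural to ask whether the lower bound of [9] is the truth for any broad class of problems *with* recourse.

We show that it is, for all convex problems with a scalar state. Under the regularity conditions of [9], the probability that some first-stage SAA solution fails to be $\epsilon$-optimal is at most

$$256\Big(1+\frac M\epsilon\Big)\exp\left(-\frac{\epsilon^2}{512\,\sigma^2\sum_{t=2}^T1/N_t}\right), \tag{3}$$

where $\sigma$ is a sub-Gaussian constant and $M$ is a Lipschitz constant times a diameter. No smoothness, strong convexity, monotonicity or uniqueness of optimal policies is assumed. The sample sizes enter only through $\sum_t1/N_t$, exactly as in the lower bound of [9]. The result cannot come from a uniform approximation of $f$, because the error in $f$ can be larger by a factor of order $\sqrt T$, even after subtracting a constant.

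As far as we know, every earlier bound that covers this class is at least quadratic in $T$ per stage. Later analyses, such as [4] for heavy tails and [5] for sampled dual dynamic programming, still add up the stage errors. Variances do add in the central limit theorem of Milz and Shapiro [7]. That result concerns a fixed instance with a unique optimal policy, and it is not uniform over a class or in $T$.

Scalar problems have mostly been studied in inventory theory [1, 6, 12, 13], where the goal is a complete policy. For the uncapacitated model, order $T^2/\epsilon^2$ samples per period are necessary and sufficient for that goal [12, 13]. Those bounds are normalized by the one-period costs rather than by $\sigma$. The idea of comparing slopes instead of values is due to [1, 6, 11]. What we add is a way of carrying a slope comparison through the stages so that it is degraded only by centered noise.

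Section 2 recalls the definitions and the known bounds. In section 3, we prove (3) and deduce the exact order in $T$ of the sample complexity. In section 4, we show that neither hypothesis can be dropped and that the result does not extend to optimal values. Section 5 concludes, and four lemmas are proved in the appendix.

## 2 The sample complexity and its known bounds

We work in the setting of [9], with the *identical conditional sampling scheme*. One draws independent copies $\xi_t^i$ of $\xi_t$, for $1\le i\le N_t$ and $2\le t\le T$, and sets $\hat{\mathcal Q}_{T+1}\equiv0$ and

$$\hat{\mathcal Q}_t(x)=\frac1{N_t}\sum_{i=1}^{N_t}\ \inf_{y\in X_t(x,\xi_t^i)}\{F_t(y,\xi_t^i)+\hat{\mathcal Q}_{t+1}(y)\},\qquad \hat f=F_1+\hat{\mathcal Q}_2 .$$

Let $v^*$ and $\hat v^*$ be the optimal values of $f$ and $\hat f$ on $X_1$. Let $S^\epsilon$ and $\hat S^\epsilon$ be the corresponding sets of $\epsilon$-optimal points.

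**Definition 1 ([8, 9])** Let $0\le\delta<\epsilon$ and $\alpha\in(0,1)$. A vector $(N_2,\dots,N_T)$ is *viable* for an instance if $\mathbb P[\emptyset\ne\hat S^\delta\subseteq S^\epsilon]\ge1-\alpha$ for this vector and for all componentwise larger ones. The sample complexity of the instance is the least value of $N_2\cdots N_T$ over viable vectors. The sample complexity $N(\epsilon,\delta,\alpha;\mathcal C)$ of a class $\mathcal C$ is the supremum over its instances.

Besides stagewise independence and finiteness of $f$, the following conditions are assumed for $t=1,\dots,T-1$.

**(Mt.1)** There are compact sets $\mathcal X_t$, of diameter $D_t$, with $X_1\subseteq\mathcal X_1$ and $X_t(x,\xi_t)\subseteq\mathcal X_t$ for $x\in\mathcal X_{t-1}$.

**(Mt.2)** $\mathbb E\exp\big(s(Q_{t+1}(x,\xi_{t+1})-\mathcal Q_{t+1}(x))\big)\le\exp(\sigma_t^2s^2/2)$ for all $x\in\mathcal X_t$ and $s\in\mathbb R$, where $\sigma_t>0$.

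**(Mt.3)** Almost surely, $Q_{t+1}(\cdot,\xi_{t+1})$ is finite and $\chi_t(\xi_{t+1})$-Lipschitz on $\mathcal X_t$. The moment generating function of $\chi_t$ is finite near zero.

**(Mt.4)** Almost surely, $X_{t+1}(\cdot,\xi_{t+1})$ is continuous on $\mathcal X_t$.

Write $L_t=\mathbb E\chi_t$, and let $I_{\chi_t}$ be the Cramér transform of $\chi_t$. We denote by $\mathcal C_n$ the class of $T$-stage problems that satisfy these conditions together with

**(UB)** $\sigma_t\le\sigma$, $\ L_tD_t\le M$, $\ n_t\le n$ and $I_{\chi_t}(\gamma L_t)\ge\beta$, for $t=1,\dots,T-1$.

We take $M\ge2\sigma$, $\beta>0$ and $\gamma\ge2\sqrt{\beta+\log2}$. By [9, Lemma 2], the choice $\chi_t=|\phi|$ with $\phi\sim N(0,\sigma^2)$ is then admissible whenever $D_t\le2$. All our examples are of this kind.

A problem is *convex* if $X_1$, the sets $\mathcal X_t$ and the functions $F_1$, $F_t(\cdot,\xi_t)$ are convex, and the graphs of the $X_t(\cdot,\xi_t)$ over $\mathcal X_{t-1}$ are closed and convex. The convex problems in $\mathcal C_n$ form the class $\mathcal C_n^{\rm cv}$.

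**Proposition 1 ([10, 8]; see [9, (14)–(16)])** *With all parameters other than $T$ fixed,*
$$N(\epsilon,\delta,\alpha;\mathcal C_n)^{1/(T-1)}=O(T^2\log T).$$

In the other direction, [9, (29)] exhibits convex instances for which this root is at least of order $T$.

## 3 The main result

Throughout this section the problem is convex and each $\mathcal X_t$ is a compact interval. Put

$$\tau_t:=\frac{\sigma_t^2}{N_{t+1}},\qquad \tau:=\sum_{t=1}^{T-1}\tau_t .$$

Fix a number $m>0$ such that $\rho:=\exp(-m^2/(128\tau))\le1/16$, and let $\rho_t:=\exp(-m^2/(128\tau_t))$. Since $\rho^{x-1}\le1/x$ for $x\ge1$, we have $\rho_t\le\rho\,\tau_t/\tau$. Hence $\sum_t\rho_t\le\rho$.

**One-sided gaps.** For a compact interval $I$, let $\mathrm{Conv}(I)$ be the set of continuous convex functions on $I$. For $g\in\mathrm{Conv}(I)$, $x\in I$ and $p\in\mathbb R$, define

$$G_g^+(x,p):=\max_{z\in I,\ z\ge x}\{g(x)-g(z)+p(z-x)\}=\int_x^{\max I}(p-g')_+,$$

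$$G_g^-(x,p):=\max_{z\in I,\ z\le x}\{g(x)-g(z)+p(z-x)\}=\int_{\min I}^x(g'-p)_+ .$$

These are the amounts by which $z\mapsto g(z)-pz$ can be lowered by moving from $x$ to the right and to the left. Three properties are immediate.

**(G1)** Both gaps are nonnegative and at most one is positive. Their sum is $g(x)-px-\min_{z\in I}\{g(z)-pz\}$.

**(G2)** Both are continuous in $(x,p)$. The gap $G^+$ is nonincreasing in $x$ and nondecreasing in $p$, and the opposite holds for $G^-$.

**(G3)** For fixed $x$, both are jointly convex in $(g,p)$.

Our aim is to show that when the true cost-to-go function gains at least $m$ by a move to the left, the SAA one gains almost nothing by a move to the right. A minimization step can turn one such comparison into two, so we handle comparisons in pairs.

**Frames.** A *frame* over $I$ is a rectangle $W=[a,b]\times[p,q]\subseteq I\times\mathbb R$ of area $|W|\ge2m$. Its *violation* by $g\in\mathrm{Conv}(I)$ and its *deficit* for $h\in\mathrm{Conv}(I)$ are

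$$U_g(W):=G_g^+(b,p)+G_g^-(a,q),\qquad d_h(W):=\big(m-G_h^-(b,p)\big)_++\big(m-G_h^+(a,q)\big)_+ . \tag{4}$$

In each of these sums at most one term is positive. For $U_g$ this follows from $G_g^-(a,q)\le G_g^-(b,p)$ and (G1). For $d_h$ it follows from $G_h^-(b,p)+G_h^+(a,q)\ge|W|\ge 2m$, which is seen by taking $z=a$ and $z=b$ in the definitions.

Thus, for $d\ge0$, the inequality $d_h(W)\le d$ means that $G_h^-(b,p)$ and $G_h^+(a,q)$ are both at least $m-d$. In particular, $d_h(W)<m$ implies $U_h(W)=0$. A single comparison can always be completed to a frame:

**(G4)** Let $0\le d<m$ and $G_h^-(b,p)\ge m-d$. For $q$ large enough, $W=[\min I,b]\times[p,q]$ is a frame with $d_h(W)\le d$, and $U_g(W)=G_g^+(b,p)$ for all $g$. The mirror statement also holds.

**A recursion.** For $1\le t\le T-1$ and $0\le d\le m/2$, let

$$\psi_t(d):=\sup\big\{\mathbb E\,U_{\hat{\mathcal Q}_{t+1}}(W):\ W\text{ is a frame over }\mathcal X_t,\ d_{\mathcal Q_{t+1}}(W)\le d\big\}.$$

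The frames here are deterministic, and $\sup\emptyset=0$. Put $\psi_T\equiv0$ and $K:=\max_t\psi_t(0)$. Define also

$$\tilde{\mathcal Q}_{t+1}:=\frac1{N_{t+1}}\sum_iQ_{t+1}(\cdot,\xi_{t+1}^i),\qquad \eta_t:=\tilde{\mathcal Q}_{t+1}-\mathcal Q_{t+1}.$$

The constant $K$ is finite. Indeed, the frames in the supremum are not violated by $\mathcal Q_{t+1}$, so

$$U_{\hat{\mathcal Q}_{t+1}}(W)\le2\|\hat{\mathcal Q}_{t+1}-\mathcal Q_{t+1}\|_\infty\le2\sum_{s=t}^{T-1}\|\eta_s\|_\infty .$$

The last sum is integrable by (Mt.2) and (Mt.3).

Fix $t$ and abbreviate $h=\mathcal Q_{t+1}$, $\tilde h=\tilde{\mathcal Q}_{t+1}$ and $g=\hat{\mathcal Q}_{t+1}$. Let $\mathbb E'$ denote expectation over the samples of stages $t+2,\dots,T$, with the sample of stage $t+1$ held fixed. We claim that every frame $W$, which may depend on this fixed sample, satisfies

$$d_{\tilde h}(W)\le m/2\quad\Longrightarrow\quad\mathbb E'\,U_g(W)\le\psi_{t+1}\big(d_{\tilde h}(W)\big). \tag{5}$$

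For $t=T-1$ we have $g=\tilde h$, so the violation is zero. For $t<T-1$, let $c_i(x,y)$ equal $F_{t+1}(y,\xi^i_{t+1})$ if $y\in X_{t+1}(x,\xi_{t+1}^i)$, and $+\infty$ otherwise. Write $B_iu(x)=\min_y\{c_i(x,y)+u(y)\}$. Then $\tilde h$ is the average of the functions $B_i\mathcal Q_{t+2}$, and $g$ is the average of the functions $B_i\hat{\mathcal Q}_{t+2}$.

Apply lemma 1 of the appendix to these averages, and then lemma 2 to each $B_i$. This gives

$$U_g(W)\le\frac1{N_{t+1}}\sum_iU_{\hat{\mathcal Q}_{t+2}}(W_i'),\qquad d_{\mathcal Q_{t+2}}(W_i')\le d_{\tilde h}(W),$$

where some indices may be absent from the sum. The frames $W'_i$ are built from $W$, the $c_i$ and the *true* function $\mathcal Q_{t+2}$. They do not depend on the later samples, and (5) follows.

By (5) and (G4), we have $\mathbb E'G_g^\pm(x,p)\le K$ whenever $G_{\tilde h}^\mp(x,p)\ge m$. Now let $W$ be deterministic with $d_h(W)\le m/2$. Lemma 4, applied to $(b,p)$ and in mirror form to $(a,q)$, gives

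$$\mathbb E'\,U_g(W)\le(K+m)(8+Y),\qquad Y\ge0,\quad\mathbb EY\le4\rho_t, \tag{6}$$

whatever the value of $d_{\tilde h}(W)$.

Set $\lambda:=m/(16\tau)$ and, for $d\ge0$,

$$\Phi_t(d):=(K+m)\left[8\exp\Big(4\lambda^2\sum_{s=t}^{T-1}\tau_s\Big)\frac{\cosh(\lambda d)}{\cosh(\lambda m/2)}+4\sum_{s=t}^{T-1}\rho_s\right].$$

We show by backward induction that $\psi_t\le\Phi_t$ on $[0,m/2]$. This is trivial for $t=T$. Assume it for $t+1$, and let $W$ be deterministic with $d_h(W)\le d\le m/2$. Then

$$\mathbb E'\,U_g(W)\le\Phi_{t+1}\big(d_{\tilde h}(W)\big)+(K+m)Y .$$

When $d_{\tilde h}(W)\le m/2$, this follows from (5). Otherwise it follows from (6), because $\Phi_{t+1}\ge8(K+m)$ on $(m/2,\infty)$. By lemma 3,

$$\mathbb E\cosh\big(\lambda d_{\tilde h}(W)\big)\le e^{4\lambda^2\tau_t}\cosh(\lambda d).$$

Taking expectations, we obtain $\mathbb E\,U_g(W)\le\Phi_t(d)$, which completes the induction.

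Since $e^{4\lambda^2\tau}/\cosh(\lambda m/2)\le2\rho^2$, the case $d=0$ yields

$$K\le(K+m)(16\rho^2+4\rho)\le5\rho\,(K+m).$$

As $K$ is finite and $5\rho\le5/16$, it follows that $K\le8m\rho$. With (G4), we have proved the following.

**Proposition 2** *Consider a convex problem satisfying (Mt.1)–(Mt.3), with $n_1=\dots=n_{T-1}=1$. Let $m>0$ satisfy $\rho=\exp(-m^2/(128\tau))\le1/16$. Then, for $1\le t\le T-1$, $x\in\mathcal X_t$ and $p\in\mathbb R$,*

$$G^-_{\mathcal Q_{t+1}}(x,p)\ge m\quad\Longrightarrow\quad\mathbb E\,G^+_{\hat{\mathcal Q}_{t+1}}(x,p)\le8m\rho .$$

*The same holds with the signs exchanged.*

We now pass to the first-stage decision.

**Proposition 3** *Consider a convex problem satisfying (Mt.1)–(Mt.3), with $n_1=\dots=n_{T-1}=1$ and $L_1D_1\le M$. For all sample sizes and all $\epsilon>0$,*

$$\mathbb P\big[\hat S^0\not\subseteq S^\epsilon\big]\le256\Big(1+\frac M\epsilon\Big)\exp\Big(-\frac{\epsilon^2}{512\,\tau}\Big). \tag{7}$$

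*Moreover, for $0\le\delta<\epsilon$ and $k=\lceil4(\epsilon+2M)/(\epsilon-\delta)\rceil$,*

$$\mathbb P\big[\hat S^\delta\not\subseteq S^\epsilon\big]\le16\exp\Big(-\frac{(\epsilon-\delta)^2}{2048\,k^2\tau}\Big). \tag{8}$$

*Proof* Write $h=\mathcal Q_2$ and $g=\hat{\mathcal Q}_2$, and let $x^*$ minimize $f$ on $X_1$. We bound the probability that $\hat S^\delta\setminus S^\epsilon$ contains a point to the right of $x^*$. The left side is symmetric.

If this event is possible at all, there is a unique $\bar x>x^*$ in $X_1$ with $f(\bar x)=v^*+\epsilon$. The event then says that $\hat S^\delta$ contains some $\hat x>\bar x$. Put $\ell=\bar x-x^*$. The function $h$ is $L_1$-Lipschitz, and $L_1\ell\le M$. For both choices of $m$ below, the claimed bound is trivial unless $\rho\le1/16$.

For (7), take

$$m=\frac\epsilon2,\qquad\theta=\frac{\epsilon}{8M+3\epsilon},\qquad b=\bar x-\theta\ell,\qquad p=\frac{h(\bar x)-h(x^*)-3\epsilon/4}{\ell}.$$

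The choice $z=x^*$ gives

$$G_h^-(b,p)\ge h(b)-h(\bar x)+\theta\big(h(\bar x)-h(x^*)\big)+(1-\theta)\tfrac{3\epsilon}4\ge\tfrac{3\epsilon}4-\theta\big(2M+\tfrac{3\epsilon}4\big)=m .$$

If $\hat f$ has a minimizer $\hat x>\bar x$, then $\hat f(b)\ge\hat f(\bar x)$. By convexity of $F_1$,

$$g(b)-g(\bar x)\ge F_1(\bar x)-F_1(b)\ge\theta\big(F_1(\bar x)-F_1(x^*)\big).$$

Hence $G_g^+(b,p)\ge g(b)-g(\bar x)+p\theta\ell\ge\theta\epsilon/4$. By proposition 2 and Markov's inequality, this has probability at most $16\rho/\theta\le128(1+M/\epsilon)\rho$. Adding the two sides gives (7).

For (8), take $m=(\epsilon-\delta)/(4k)$ and $b_j=x^*+j\ell/k$ for $0\le j\le k$. For $j\ge1$ let $p_j=(h(b_j)-h(b_{j-1})-m)k/\ell$, so that $G_h^-(b_j,p_j)\ge m$.

On the event considered, $\hat f(\bar x)\le\max\{\hat f(b_1),\hat f(\hat x)\}\le\hat f(b_1)+\delta$. Also $f(b_1)\le v^*+\epsilon/k$. Choosing $z=b_{j+1}$ in each gap, we get

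$$\begin{aligned}\sum_{j=1}^{k-1}G_g^+(b_j,p_j)&\ge g(b_1)-g(\bar x)+h(b_{k-1})-h(b_0)-km\\&\ge\hat f(b_1)-\hat f(\bar x)+f(\bar x)-f(b_1)-\frac{2M}k-km\\&\ge\epsilon-\delta-\frac{\epsilon+2M}k-km\ \ge\ 2km .\end{aligned}$$

The sum has expectation at most $8km\rho$, so the event has probability at most $4\rho$. This proves (8). □

For the matching lower bound we use the example of [9] with a linear first-stage cost. Let $X_1=[0,1]$, $F_1(x_1)=2\epsilon x_1$, $X_t(x_{t-1},\xi_t)=\{x_{t-1}\}$ and $F_t(x_t,\xi_t)=-\xi_tx_t$, with $\xi_t\sim N(0,\sigma^2)$. This instance belongs to $\mathcal C_1^{\rm cv}$.

Here $f(x_1)=2\epsilon x_1$ and $\hat f(x_1)=(2\epsilon-Z)x_1$, where $Z\sim N(0,\sigma^2\sum_t1/N_t)$. If $Z>2\epsilon$, the SAA solution is $1\notin S^\epsilon$. Let $\alpha<1/2$, and let $z_\alpha$ be the upper $\alpha$-quantile of $N(0,1)$. Viability then requires $z_\alpha^2\sigma^2\sum_t1/N_t\le4\epsilon^2$. As in [9], the inequality between the harmonic and geometric means turns this into a lower bound on $N_2\cdots N_T$.

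For the upper bound, take equal sample sizes in proposition 3. Its estimates improve when any $N_t$ increases. The set $\hat S^\delta$ is nonempty because $\hat f$ is continuous on a compact set. We arrive at our main result.

**Proposition 4** *For all $T\ge2$, $\epsilon>0$ and $\alpha\in(0,1/2)$,*

$$\left(\frac{z_\alpha^2\sigma^2(T-1)}{4\epsilon^2}\right)^{T-1}\le N(\epsilon,0,\alpha;\mathcal C_1^{\rm cv})\le\left\lceil\frac{512\,\sigma^2(T-1)}{\epsilon^2}\log\frac{256(1+M/\epsilon)}{\alpha}\right\rceil^{T-1}. \tag{9}$$

*For every $\delta\in[0,\epsilon)$, with all parameters other than $T$ fixed,*
$$N(\epsilon,\delta,\alpha;\mathcal C_1^{\rm cv})^{1/(T-1)}=\Theta(T).$$

## 4 Further considerations

We first note two extensions that need no new argument.

Lemma 2 allows any lower semicontinuous convex transition cost $c(x,y)$. Each of the stages $2,\dots,T$ may therefore have any number of local decision variables, provided that minimizing them out leaves such a cost. Only the state passed to the next stage must be scalar. This covers convex models of one reservoir or one capacitated stock.

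Propositions 2 and 3 also hold when the successors of different nodes are sampled independently. In the proof of (5), each index $i$ then has its own copy of $\hat{\mathcal Q}_{t+2}$, and only the law of that copy is used.

We next examine the limits of the result through three variants of one example. In all of them $\xi_t=(\omega_t,\phi_t)$, where $\omega_t$ is a fair coin with values in $\{0,1\}$ and $\phi_t\sim N(0,\sigma^2)$ is independent of it. Put $\Lambda:=\sigma\sum_{t=2}^TN_t^{-1/2}$.

**Two state variables.** Let $x_t=(u_t,y_t)$ range over the triangle $|y|\le u\le1$, with $F_1=2\epsilon u_1$ and $F_t=-\omega_t\phi_ty_t$. We require $u_t=u_{t-1}$ always, and $y_t=y_{t-1}$ when $\omega_t=1$. This is a linear program with $\mathcal Q_t\equiv0$ and $Q_t=-\omega_t\phi_ty_{t-1}$. It belongs to $\mathcal C_2^{\rm cv}$, and $f=2\epsilon u_1$.

Let $\bar\omega_t$ and $Z_t$ be the sample means of $\omega_t$ and $\omega_t\phi_t$, and put $\bar\omega_1=0$. On the tree, consider the policy that takes $u_1=1$ and sets $y_t=\operatorname{sign}Z_{t+1}\in\{-1,1\}$ whenever $y_t$ is free and $t<T$. The tree average of $y_t$ and the total gain of this policy are

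$$\bar y_t=\bar\omega_t\bar y_{t-1}+(1-\bar\omega_t)\operatorname{sign}Z_{t+1},\qquad\Gamma=\sum_{t=2}^TZ_t\,\bar y_{t-1},$$

with $\bar y_0=0$. Given the coins, $Z_t\sim N(0,\sigma^2\bar\omega_t/N_t)$. So $\mathbb EZ_t^2=\sigma^2/(2N_t)$ and, since $\sqrt{\bar\omega_t}\ge\bar\omega_t$, also $\mathbb E|Z_t|\ge\sigma/\sqrt{2\pi N_t}$. The variable $Z_t$ is centered and independent of $(\bar\omega_{t-1},\bar y_{t-2})$, and $|\bar y_t|\le1$. Therefore

$$\mathbb E\,\Gamma\ge\tfrac12\sum_t\mathbb E|Z_t|\ge\frac{\Lambda}{\sqrt{8\pi}},\qquad\mathbb E\,\Gamma^2\le\frac{\Lambda^2}2 . \tag{10}$$

By the Cauchy–Schwarz inequality, $\frac45\mathbb E\Gamma\le\big(\mathbb E\Gamma^2\cdot\mathbb P[\Gamma>\mathbb E\Gamma/5]\big)^{1/2}$. Hence

$$\mathbb P[\Gamma>\Lambda/26]\ge\frac4{25\pi}>0.05 .$$

By homogeneity, the best SAA value for a given $u_1$ is linear in $u_1$, with slope at most $2\epsilon-\Gamma$. If $\Gamma>2\epsilon$, every SAA solution thus has $u_1=1$ and lies outside $S^\epsilon$. For $\alpha\le0.05$, viability therefore requires $\Lambda<52\epsilon$.

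**One state variable without convexity.** Take $x_t\in[-1,1]$, $F_1=2\epsilon|x_1|$ and $F_t=-\omega_t\phi_tx_t$. Require $x_t=x_{t-1}$ if $\omega_t=1$, and $x_t\in\{-x_{t-1},x_{t-1}\}$ otherwise. This instance is in $\mathcal C_1$. The previous argument applies with $u_t=|x_t|$ and $y_t=x_t$.

The arithmetic–geometric mean inequality, applied to $\Lambda$, now gives the following.

**Proposition 5** *Let $\mathcal C$ be $\mathcal C_2^{\rm cv}$, the subclass of its linear problems, or $\mathcal C_1$. For $0\le\delta<\epsilon$ and $\alpha\le0.05$,*

$$N(\epsilon,\delta,\alpha;\mathcal C)\ge\left(\frac{\sigma(T-1)}{52\,\epsilon}\right)^{2(T-1)} .$$

**Values in the scalar convex case.** Take $x_t\in[0,1]$, $F_1=0$ and $F_t=-\omega_t\phi_tx_t$. Require $x_t=x_{t-1}$ if $\omega_t=1$, and $x_t\le2x_{t-1}$ otherwise. This instance is in $\mathcal C_1^{\rm cv}$, with $f\equiv0$ and $\hat f(0)=0$.

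With $y_t\in\{-1,1\}$ as above, the policy $x_t=(3+y_t)/4$ is feasible and has expected gain $\mathbb E\Gamma/4$. For equal sample sizes we have $\Lambda=\sqrt{(T-1)\tau}$, so (10) gives

$$\mathbb E\Big[\max_{X_1}(\hat f-f)-\min_{X_1}(\hat f-f)\Big]\ \ge\ v^*-\mathbb E\hat v^*\ \ge\ \frac{\sqrt{(T-1)\,\tau}}{21}. \tag{11}$$

At the sample sizes in the upper bound (9), the right-hand side grows like $\sqrt T$. The left-hand side does not change if we replace $F_1$ by any other convex function. Yet proposition 3 shows that, for each such function, the SAA decision is $\epsilon$-optimal with probability at least $1-\alpha$.

## 5 Discussion

The factor $(T-1)^{T-1}$ found in [9] is not peculiar to problems without recourse. Up to a factor exponential in $T$, it describes the sample complexity of the entire class of convex problems with a scalar state. For this class the number of samples per stage drops from the previously known $O(T^2\log T)$ to the optimal $\Theta(T)$. With two state variables, or without convexity, order $T^2$ is necessary.

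Estimate (11) has a practical consequence. In a long-horizon scalar model, the SAA optimal value can be badly biased while the first-stage decision is already good. A stopping test that uses the SAA value as a lower bound may then demand about $T$ times more samples per stage than the decision needs.

We have not optimized the constants, and two points remain open. For $\alpha\le0.05$, the two sides of (9) agree up to an absolute constant per stage when $\alpha\le\epsilon/M$, but we do not know whether the term $\log(1+M/\epsilon)$ can be removed in general. Also, (8) has the right order in $T$, but we do not claim that its dependence on $\epsilon-\delta$ is sharp.

## 6 Appendix: some technical lemmas

The first two lemmas are deterministic. They refine, in one dimension, the rules for approximate subdifferentials of sums and of marginal functions [2, Chapter XI]. Their essential feature is that the new frames do not depend on the functions whose violation is measured.

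**Lemma 1** *Let $h$ be the average of $h_1,\dots,h_N\in\mathrm{Conv}(I)$, and let $W$ be a frame with $d:=d_h(W)<m$. There are frames $W_1,\dots,W_N$ with $d_{h_i}(W_i)\le d$ such that*

$$U_g(W)\le\frac1N\sum_iU_{g_i}(W_i)$$

*for all $g_1,\dots,g_N\in\mathrm{Conv}(I)$ with average $g$.*

*Proof* Write $W=[a,b]\times[p,q]$ and $\mu=m-d>0$. Let $z<b$ and $z'>a$ attain the maxima that define $G_h^-(b,p)$ and $G_h^+(a,q)$. Both maxima are at least $\mu$. Put

$$u_i=\max_{w\in\{z,a\}}\frac{h_i(b)-h_i(w)-\mu}{b-w}-p,\qquad l_i=\min_{w\in\{z',b\}}\frac{h_i(w)-h_i(a)+\mu}{w-a}-q .$$

If $l_i\le s\le u_i$, then $G^-_{h_i}(b,p+s)\ge\mu$ and $G^+_{h_i}(a,q+s)\ge\mu$.

The choices $w=a$ and $w=b$ give $u_i-l_i\ge(|W|-2\mu)/(b-a)\ge0$. The choices $w=z$ and $w=z'$ give $\sum_il_i\le0\le\sum_iu_i$. So there are numbers $s_i\in[l_i,u_i]$ with sum zero. Take $W_i=[a,b]\times[p+s_i,q+s_i]$. The inequality for the violations follows from (G3). □

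**Lemma 2** *Let $I$ and $J$ be compact intervals. Let $c:I\times J\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $c(x,\cdot)\not\equiv+\infty$ for every $x\in I$. Put $Bg(x)=\min_{y\in J}\{c(x,y)+g(y)\}$. Let $h\in\mathrm{Conv}(J)$, and let $W$ be a frame over $I$ with $d:=d_{Bh}(W)\le m/2$. Then one of the following holds.*

*(i) $U_{Bg}(W)=0$ for all $g\in\mathrm{Conv}(J)$.*

*(ii) There is a frame $W'$ over $J$ with $d_h(W')\le d$ such that $U_{Bg}(W)\le U_g(W')$ for all $g\in\mathrm{Conv}(J)$.*

*Proof* A finite, convex, lower semicontinuous function on a compact interval is continuous, so $Bg\in\mathrm{Conv}(I)$. Write $W=[a,b]\times[p,q]$ and $\mu=m-d\ge m/2$.

By a *corner* we mean $(b,p)$ or $(a,q)$. To a corner $(x,s)$ we attach the convex lower semicontinuous function

$$e(y)=\min_{x'\in I}\{c(x',y)-sx'\},$$

and a minimizer $w$ of $e+h$. By (G1), $Bh(x)-sx$ exceeds $\min_{x'}\{Bh(x')-sx'\}=e(w)+h(w)$ by at least $\mu$. Hence

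$$c(x,y)-sx+h(y)\ge e(w)+h(w)+\mu\qquad\text{for all }y\in J. \tag{12}$$

Call $(y,r)\in J\times\mathbb R$ an *image* of the corner $(x,s)$ if $(x,y)$ minimizes $c(x',y')-sx'+ry'$ over $I\times J$. Equivalently,

$$c(x,y)-sx=e(y)<\infty\qquad\text{and}\qquad e(y')\ge e(y)-r(y'-y)\quad\text{for all }y'\in J. \tag{13}$$

*Step 1: there are two types of images.* By (12) and (13), every image satisfies

$$h(y)-h(w)+r(w-y)\ge\mu . \tag{14}$$

If $y>w$, then $G_h^-(y,r)\ge\mu$, and we speak of a *right* image. Otherwise $y<w$ and $G_h^+(y,r)\ge\mu$, and we speak of a *left* image. By (G1), no point is of both types. One corner may have images of both types.

*Step 2: a violation passes to an image.* Suppose $U_{Bg}(W)>0$, and let $(x,s)$ be the corner that gives the positive term in (4). Let $\hat y$ minimize $e+g$. By (G1),

$$U_{Bg}(W)=Bg(x)-sx-e(\hat y)-g(\hat y).$$

Let $A(y)$ be the interval of minimizers in the definition of $e(y)$. The points of $A(w)$ minimize $x'\mapsto Bh(x')-sx'$, and those of $A(\hat y)$ minimize $x'\mapsto Bg(x')-sx'$. At $(x,s)$, the positive gaps of $Bh$ and $Bg$ are on opposite sides. So $A(w)$ and $A(\hat y)$ lie strictly on opposite sides of $x$.

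On the segment joining $w$ and $\hat y$, the function $e$ is finite, hence continuous. The graph of $A$ over this segment is therefore compact. The subsets of the segment on which $\min A(y)\le x$ and on which $\max A(y)\ge x$ are thus closed. They are nonempty and cover the segment, so they share a point $y$.

Then $x\in A(y)$, and $y$ lies strictly between $w$ and $\hat y$. In particular $e$ has a subgradient $-r$ at $y$, and $(y,r)$ is an image. By (13),

$$U_{Bg}(W)\le e(y)+g(y)-e(\hat y)-g(\hat y)\le g(y)-g(\hat y)+r(\hat y-y).$$

If $w<y<\hat y$, this is a right image and the last expression is at most $G_g^+(y,r)$. Otherwise it is a left image and the expression is at most $G_g^-(y,r)$.

*Step 3: two images suffice.* Let $(y,r)$ and $(y',r')$ be images of corners $(x,s)$ and $(x',s')$. Adding their two minimality inequalities gives the usual monotonicity relation

$$(r-r')(y-y')\le(s-s')(x-x'). \tag{15}$$

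The right-hand side is $0$ for equal corners and $-|W|$ for distinct ones. So the images form a chain, along which $y$ is nondecreasing and $r$ is nonincreasing. The chain is closed, because $c$ is lower semicontinuous.

By (14) and the continuity of $h$, the coordinate $r$ is bounded above on right images and bounded below on left images. By (G2), each type forms a closed set. Consequently, if right images exist, one of them, $(b',p')$, has both the least $y$ and the greatest $r$. If left images exist, one of them, $(a',q')$, has both the greatest $y$ and the least $r$. Step 2 and (G2) give

$$U_{Bg}(W)\le G_g^+(b',p')+G_g^-(a',q')\qquad\text{for all }g,$$

where a term is omitted if there is no image of its type.

If there are no images, (i) holds. If only one type occurs, (ii) follows from step 1 and (G4). Suppose that both occur. Then $a'\le b'$ and $p'\le q'$. Otherwise (15) would give $a'\ge b'$ and $p'\ge q'$, whence $G_h^+(b',p')\ge G_h^+(a',q')>0$, contrary to (G1). Put $W'=[a',b']\times[p',q']$. By step 1, (ii) holds once we show that $|W'|\ge2m$.

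*Step 4: the area.* If the two images come from distinct corners, (15) gives $|W'|\ge|W|\ge2m$.

Suppose they come from the same corner $(x,s)$. Then $w=(1-\theta)a'+\theta b'$ for some $\theta\in(0,1)$. By (13),

$$e(w)\ge e(a')-q'(w-a'),\qquad e(w)\ge e(b')+p'(b'-w).$$

Combining these with weights $1-\theta$ and $\theta$, we obtain

$$\theta(1-\theta)|W'|\ge(1-\theta)e(a')+\theta e(b')-e(w)\ge c(x,w)-sx-e(w)\ge\mu .$$

The second inequality uses (13) and the convexity of $c(x,\cdot)$. The third is (12) at $y=w$. Hence $|W'|\ge4\mu\ge2m$. □

In the last two lemmas, $h$, $\tilde h$, $g$ and $\mathbb E'$ are as in the recursion of section 3, for a fixed $t$. For deterministic $x,z\in\mathcal X_t$, condition (Mt.2) and the Cauchy–Schwarz inequality show that $\zeta=\eta_t(z)-\eta_t(x)$ satisfies

$$\mathbb E\,e^{\lambda\zeta}\le e^{2\lambda^2\tau_t}\qquad\text{for all }\lambda\in\mathbb R. \tag{16}$$

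The use of $\cosh$ as a potential is a standard device for martingale tail bounds; see, for example, [3].

**Lemma 3** *For every deterministic frame $W$ over $\mathcal X_t$ and every $\lambda>0$,*

$$\mathbb E\cosh\big(\lambda d_{\tilde h}(W)\big)\le e^{4\lambda^2\tau_t}\cosh\big(\lambda d_h(W)\big).$$

*Proof* Write $d=d_h(W)=d_1+d_2$ and $\tilde d=d_{\tilde h}(W)=\tilde d_1+\tilde d_2$ as in (4), so that $d_1d_2=\tilde d_1\tilde d_2=0$. Evaluate each gap of $\tilde h$ at the point $z$ that attains the corresponding gap of $h$. This gives $0\le\tilde d_j\le|d_j+\zeta_j|$, with $\zeta_j$ as in (16).

With $\kappa=e^{2\lambda^2\tau_t}$, it follows that $\mathbb E\cosh(\lambda\tilde d_j)\le\kappa\cosh(\lambda d_j)$. Since $\cosh(\lambda\tilde d)=\cosh(\lambda\tilde d_1)+\cosh(\lambda\tilde d_2)-1$, we conclude that

$$\mathbb E\cosh(\lambda\tilde d)\le\kappa\big(\cosh(\lambda d)+1\big)-1\le(2\kappa-1)\cosh(\lambda d)\le\kappa^2\cosh(\lambda d).\qquad\square$$

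**Lemma 4** *Assume that $\rho_t\le1/16$, and that $\mathbb E'G_g^+(x,r)\le K$ whenever $G_{\tilde h}^-(x,r)\ge m$. Let $(b,p)$ be deterministic with $G_h^-(b,p)\ge m/2$. Then*

$$\mathbb E'G_g^+(b,p)\le(K+m)(4+Y),$$

*where $Y\ge0$ is a function of the sample of stage $t+1$ and $\mathbb EY\le2\rho_t$.*

*Proof* Let $z<b$ attain $G_h^-(b,p)$, and put $\ell=b-z$. Let $b_j=z+j\ell$ for $j=1,\dots,j_0$, where $j_0$ is the last index with $b_j\in\mathcal X_t$. By convexity, $h(b_j)-h(z)-pj\ell\ge jm/2$. Define

$$\zeta_j=\eta_t(z)-\eta_t(b_j),\qquad s_j=(m-jm/2+\zeta_j)_+,\qquad p_j=p-\frac{s_j}{j\ell}.$$

Then $G^-_{\tilde h}(b_j,p_j)\ge m$, so $\mathbb E'G_g^+(b_j,p_j)\le K$.

Call $j$ *bad* if $\zeta_j>jm/4$. Let $k$ be the first index $j\ge4$ that is not bad, or $k=j_0$ if there is none. Split the integral $G_g^+(b,p)=\int_b^{\max\mathcal X_t}(p-g')_+$ at the points $b_2,\dots,b_k$.

The piece starting at $b_j$ is at most $G_g^+(b_j,p_j)+s_j$. Indeed, either its interval has length at most $\ell$, or $j=k$ and $s_k=0$. Thus

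$$\mathbb E'G_g^+(b,p)\le\sum_{j=1}^k(K+s_j).$$

Put $H=m^{-1}\sum_j\zeta_j\mathbf 1\{j\text{ bad}\}$. There are at most $4H$ bad indices, so $k\le4+4H$. Also $s_j\le m+\zeta_j\mathbf 1\{j\text{ bad}\}$. The last sum is therefore at most $(K+m)(4+5H)$, and we take $Y=5H$.

For $u>0$ and $\lambda\ge1/u$, one has $\zeta\mathbf 1\{\zeta>u\}\le ue^{\lambda(\zeta-u)}$. Take $u=jm/4$ and $\lambda=u/(4\tau_t)$, which is allowed because $m^2\ge64\tau_t$. By (16),

$$\mathbb EY\le\frac54\sum_{j\ge1}j\rho_t^{\,j^2}\le\frac{5\rho_t}{4(1-\rho_t)^2}\le2\rho_t .\qquad\square$$
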